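\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\Pk}{\mathcal{P}}
\newcommand{\tQ}{\widetilde{Q}}
\newcommand{\tpi}{\widetilde{\pi}}

\title[Unique ergodicity of Mixed Skew Metropolis-Hastings]{A short proof of unique ergodicity for the Mixed Skew Metropolis-Hastings algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Mixed Skew Metropolis-Hastings algorithm of Herschlag, Mattingly, Sachs and Wyse is a non-reversible sampler with several momentum variables, designed for drawing districting plans. In this article we give a short proof of their unique ergodicity theorem. The proof constructs no trajectories. Stationarity allows one to ignore the direction of transitions, and once directions are ignored, the states with a given momentum form a copy of the original connected state graph. The same argument shows that the chain is uniquely ergodic exactly when each momentum can flip at some state, and that averages of observables of the plan converge to the correct value even when this fails.
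\end{abstract}

\maketitle

\section{Introduction}

A districting plan is often assessed by comparing it with plans drawn from a prescribed distribution by Markov chain Monte Carlo. Such a comparison presupposes that averages along the chain converge to averages under that distribution. For a reversible Metropolis-Hastings chain, convergence is inherited directly from the irreducibility of the proposal. For a lifted chain \cite{DHN,TCV} it is less evident, because a momentum variable forbids some of the moves and changes only upon rejection.

Herschlag, Mattingly, Sachs and Wyse \cite{HMSW} introduced a lifted chain with many momenta, the Mixed Skew Metropolis-Hastings (MSMH) algorithm, and proved that it is uniquely ergodic on a countable state space \cite[Theorem~4.6]{HMSW}. Their proof builds a trajectory between two arbitrary extended states and uses three auxiliary lemmas. A path of the proposal chain is first equipped with excursions that correct the momenta along the way, and is routed so that every momentum becomes active. Further excursions are then inserted at the last time each momentum is active.

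Irreducibility of other kinetic samplers has also been proved by constructing trajectories; see \cite{BRZ} for the zigzag process and \cite{Mon} for a discrete analogue. Another route is to refresh the momenta at random, as in the lazy variant in \cite[Section~4.4]{HMSW} and in \cite[Lemma~2]{AMZ}. Closest in spirit to our argument is the work of Barboni, Grazzi and Zanella \cite[Section~2.4 and Proposition~4.2]{BGZ}, who deduce ergodicity of a discrete Hamiltonian process with refreshment from that of its reversible part. Symmetrizing a non-reversible chain is a classical idea (see, e.g., \cite{Fill}), and the general facts about Markov chains used below are standard.

In this article we observe that, for the MSMH chain, symmetrizing removes the difficulty altogether, with no refreshment. This gives a proof of \cite[Theorem~4.6]{HMSW} in less than a page, including the invariance of the target measure. We use no result of \cite{HMSW}. The only external input is the ergodic theorem for irreducible chains, on which the original proof also ends.

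The article is arranged as follows. Section~\ref{sec:idea} describes the argument informally, and Section~\ref{sec:chains} recalls two facts about stationary chains. In Section~\ref{sec:msmh} we define the MSMH chain and state the results, and in Section~\ref{sec:app} we apply them. The proofs are in Appendix~\ref{sec:proofs}.

\section{Exposition of the main idea}\label{sec:idea}

Consider the set $A$ of all states that the chain can reach from its starting point. No probability flows out of $A$, so in equilibrium none flows in. Hence no transition joins $A$ to its complement in either direction, and we may treat transitions as undirected edges.

Now fix the momentum vector. It decides in which direction each edge of the state graph may be crossed, but it never removes an edge. Since the state graph is connected, $A$ contains either all states with this momentum or none. Membership in $A$ therefore depends on the momentum alone. If the $i$th momentum can flip at even one state, membership does not depend on the $i$th momentum either. If this holds for every $i$, then $A$ is the whole space.

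\section{Stationary Markov Chains}\label{sec:chains}

In this section $\Pk$ is a Markov kernel on a countable set $\X$ with an invariant probability measure $\pi$, and $\pi(x)>0$ for all $x$.

\subsection{Global balance}
We call $A\subset\X$ \emph{closed} if $\Pk(x,A)=1$ for all $x\in A$. We write $x\sim y$ if $\Pk(x,y)>0$ or $\Pk(y,x)>0$.

\begin{lemma}\label{lem:closed}
If $A$ is closed and $x\sim y$, then $x\in A$ if and only if $y\in A$.
\end{lemma}

\subsection{The ergodic theorem}
We use the following textbook result \cite[Chapter~3, Theorems~3.1 and~4.1]{Bre}. It does not require aperiodicity.

\begin{theorem}\label{thm:classical}
If $\Pk$ is irreducible, then $\pi$ is its only invariant probability measure, and for every initial state and every $\pi$-integrable $\varphi:\X\to\mathbb{R}$ the chain $(x_k)_{k\ge0}$ satisfies
\begin{equation}\label{eq:lln}
\lim_{N\to\infty}\frac1N\sum_{k=0}^{N-1}\varphi(x_k)=\sum_{x\in\X}\varphi(x)\pi(x)\qquad\text{almost surely.}
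\end{equation}
\end{theorem}

\section{The Mixed Skew Metropolis-Hastings Chain}\label{sec:msmh}

\subsection{Construction on the state graph}\label{sec:construction}
We follow \cite[Section~4.3]{HMSW}. The data are a countable set $\Xi$, a target probability measure $\tpi$ and a proposal kernel $\tQ$ on $\Xi$. The \emph{state graph} has vertex set $\Xi$ and edge set $\E=\{(\xi,\xi'):\tQ(\xi,\xi')>0\}$.

\begin{assumption}\label{as:1}
The measure $\tpi$ is positive at every point, the set $\E$ is symmetric, and $\tQ$ is irreducible. In particular, the state graph is connected.
\end{assumption}

Choose nonempty sets of directed edges $\E_1^+,\dots,\E_n^+\subset\E$, called \emph{flows}. Let $\E_i^-$ consist of the reversed edges of $\E_i^+$, and require that $\E=\bigcup_i(\E_i^+\cup\E_i^-)$. Let $\V_i$ be the set of endpoints of edges in $\E_i^+$. For a sign $s$, put $\Nb_i^s(\xi)=\{\xi':(\xi,\xi')\in\E_i^s\}$ and
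\[
q_i^s(\xi,\xi')=\begin{cases}\tQ(\xi,\xi')/\tQ(\xi,\Nb_i^s(\xi))&\text{if }\xi'\in\Nb_i^s(\xi),\\0&\text{otherwise.}\end{cases}
\]
Choose also probability vectors $(\omega_1(\xi),\dots,\omega_n(\xi))$ such that $\omega_i(\xi)>0$ exactly when $\xi\in\V_i$, and put $\mu_i(\xi)=\tpi(\xi)\omega_i(\xi)$. The theorem in \cite{HMSW} is stated for the weights $\omega_i(\xi)=\tQ(\xi,\Nb_i^+(\xi))+\tQ(\xi,\Nb_i^-(\xi))$, but the choice plays no role here.

The extended state space is $\X=\Xi\times\{-1,1\}^n$, with the measure $\pi(\xi,\theta)=2^{-n}\tpi(\xi)$. Let $R_i$ change the sign of the $i$th coordinate of $\theta$. From the state $(\xi,\theta)$, the MSMH chain draws an index $i$ with probability $\omega_i(\xi)$ and then applies the following kernel $P_i$, in which $s=\theta_i$.
\begin{enumerate}
\item If $\Nb_i^s(\xi)$ is empty, move to $(\xi,R_i\theta)$.
\item Otherwise draw $\xi'$ from $q_i^s(\xi,\cdot)$ and move to $(\xi',\theta)$ with probability
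\[
\min\left\{1,\frac{\mu_i(\xi')\,q_i^{-s}(\xi',\xi)}{\mu_i(\xi)\,q_i^{s}(\xi,\xi')}\right\}.
\]
If this proposal is rejected, move to $(\xi,R_i\theta)$.
\end{enumerate}
From now on $\Pk=\sum_i\omega_iP_i$ is the resulting kernel, and $x_k=(\xi_k,\theta^{(k)})$ is its chain.

\subsection{Ergodic properties}
The second hypothesis of \cite{HMSW} asks that each $P_i$, run on its own, can reverse its momentum from every starting point.

\begin{assumption}\label{as:2}
For all $i$, all $\xi\in\V_i$ and all $\theta$, there are $m$ and $\xi'$ with $P_i^m\big((\xi,\theta),(\xi',R_i\theta)\big)>0$.
\end{assumption}

\begin{theorem}[{\cite[Theorem~4.6]{HMSW}}]\label{thm:main}
Under Assumptions~\ref{as:1} and~\ref{as:2}, $\pi$ is the unique invariant probability measure of $\Pk$, and \eqref{eq:lln} holds for every initial state and every $\pi$-integrable $\varphi$. In particular, the fraction of time spent in any $x\in\X$ converges almost surely to $\pi(x)$.
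\end{theorem}

Integrability is automatic when $\Xi$ is finite. If the right side of \eqref{eq:lln} is well defined but infinite, the same limit follows by truncating $\varphi$.

The proof uses very little of Assumption~\ref{as:2}. Borrowing a word from \cite{BRZ}, we call the index $i$ \emph{flippable} if $\Pk\big((\xi,\theta),(\xi,R_i\theta)\big)>0$ for at least one $(\xi,\theta)$. We obtain the following refinement as a by-product.

\begin{theorem}\label{thm:sharp}
Suppose only that Assumption~\ref{as:1} holds.
\begin{enumerate}
\item The conclusion of Theorem~\ref{thm:main} holds if and only if every index is flippable.
\item Whether or not this is so, for every initial state and every $\tpi$-integrable $\varphi:\Xi\to\mathbb{R}$,
\[
\lim_{N\to\infty}\frac1N\sum_{k=0}^{N-1}\varphi(\xi_k)=\sum_{\xi\in\Xi}\varphi(\xi)\tpi(\xi)\qquad\text{almost surely.}
\]
\end{enumerate}
\end{theorem}

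Both theorems are proved in Appendix~\ref{sec:proofs}.

\section{Applications}\label{sec:app}

\subsection{An ergodic chain that violates Assumption~\ref{as:2}}
Let $\Xi=\{1,\dots,5\}$, and take the flows
\[
\E_1^+=\{(1,2),(2,3),(3,1),(4,5)\},\qquad \E_2^+=\{(3,4)\}.
\]
Let $\tQ$ be the simple random walk on the underlying undirected graph, let $\tpi$ be proportional to the degree, and use the weights of \cite{HMSW}. Then $\mu_1=1/5$ on the triangle $\{1,2,3\}$. Thus $P_1$ circles the triangle without rejections, and Assumption~\ref{as:2} fails. However, $\Nb_1^+(5)$ and $\Nb_2^+(4)$ are empty, so both indices are flippable and the chain is uniquely ergodic.

\subsection{Redistricting}
Here $\Xi$ is a finite set of plans, and the quantities of interest depend only on the plan. By Theorem~\ref{thm:sharp}(2), the chain of Section~\ref{sec:construction} estimates them consistently under Assumption~\ref{as:1}, whichever flows are used. No condition on the circuits of the flows has to be checked, and no random flips have to be added.

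\section*{Discussion}

The work in the original proof lies in steering the momenta along a directed path. Stationarity makes this unnecessary, since it reduces irreducibility to the connectivity of an undirected graph that contains one copy of the state graph for each momentum vector. The argument is qualitative and gives no bound on mixing times. The irreducibility of the proposal $\tQ$ remains a hypothesis, as it is in \cite{HMSW}.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:closed}}
No transition leaves $A$. By invariance,
\[
\pi(A)=\sum_{x\in\X}\pi(x)\Pk(x,A)=\pi(A)+\sum_{x\notin A}\pi(x)\Pk(x,A).
\]
Since $\pi(A)$ is finite and $\pi$ is positive, $\Pk(x,A)=0$ for all $x\notin A$. So no transition enters $A$ either. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}
\emph{Step 1: $\pi$ is invariant.} This is the usual skew balance computation. Define the fluxes of moves and of flips by
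\[
F_i^s(\xi,\xi')=\min\big\{\mu_i(\xi)q_i^s(\xi,\xi'),\ \mu_i(\xi')q_i^{-s}(\xi',\xi)\big\},\qquad
L_i^s(\xi)=\mu_i(\xi)-\sum_{\xi'}F_i^s(\xi,\xi').
\]
By the definition of the chain,
\begin{equation}\label{eq:kernel}
\tpi(\xi)\,\Pk\big((\xi,\theta),(\xi',\theta)\big)=\sum_iF_i^{\theta_i}(\xi,\xi'),\qquad
\tpi(\xi)\,\Pk\big((\xi,\theta),(\xi,R_i\theta)\big)=L_i^{\theta_i}(\xi),
\end{equation}
and all other entries of $\Pk$ vanish. Since $F_i^s(\xi',\xi)=F_i^{-s}(\xi,\xi')$,
\[
(\pi\Pk)(\xi,\theta)=2^{-n}\sum_i\Big(\sum_{\xi'}F_i^{\theta_i}(\xi',\xi)+L_i^{-\theta_i}(\xi)\Big)=2^{-n}\sum_i\mu_i(\xi)=\pi(\xi,\theta).
\]

Now let $A$ be the set of states reachable from $x_0$ in zero or more steps. It is closed, so Lemma~\ref{lem:closed} applies to it.

\smallskip
\emph{Step 2: membership in $A$ does not depend on $\xi$.} Fix $\theta$ and an edge $(\xi,\xi')\in\E$, and choose $i$ with $(\xi,\xi')\in\E_i^+\cup\E_i^-$. One of $(\xi,\xi')$ and $(\xi',\xi)$ lies in $\E_i^{\theta_i}$. On that set $F_i^{\theta_i}$ is a minimum of two positive numbers, so $(\xi,\theta)\sim(\xi',\theta)$ by \eqref{eq:kernel}. The state graph is connected, and therefore $A=\Xi\times\Theta$ for some nonempty $\Theta\subset\{-1,1\}^n$.

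\smallskip
\emph{Step 3: if $i$ is flippable, then $R_i\Theta=\Theta$.} By \eqref{eq:kernel}, $L_i^s(\xi)>0$ for some $\xi$ and $s$. For any $\theta$, one of $\theta$ and $R_i\theta$ has $i$th coordinate $s$, so $(\xi,\theta)\sim(\xi,R_i\theta)$. Hence $\theta\in\Theta$ if and only if $R_i\theta\in\Theta$.

\smallskip
Finally, each $\V_i$ is nonempty, so Assumption~\ref{as:2} gives a path of $P_i$ along which $\theta_i$ changes sign. The step at which it does so shows that $i$ is flippable. Thus $\Theta$ is preserved by all the $R_i$, and $A=\X$. As $x_0$ was arbitrary, $\Pk$ is irreducible, and Theorem~\ref{thm:classical} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}
Steps 1--3 above do not use Assumption~\ref{as:2}, and a coordinate that is not flippable never changes. Hence the set reachable from $(\xi_0,\theta^{(0)})$ is $A=\Xi\times\Theta$ with
\[
\Theta=\{\theta:\theta_i=\theta_i^{(0)}\text{ for every $i$ that is not flippable}\}.
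\]
If every index is flippable, then $A=\X$ and Theorem~\ref{thm:classical} applies. Otherwise the chain never visits the set $\X\setminus A$, which has positive measure, so \eqref{eq:lln} fails. This proves (1).

Every starting point in $A$ gives the same set $A$, so $\Pk$ restricted to $A$ is irreducible. No transition enters or leaves $A$, so this restriction preserves $\pi(\,\cdot\mid A)$, which is the product of $\tpi$ and the uniform measure on $\Theta$. Theorem~\ref{thm:classical}, applied on $A$, gives (2). \qed

\end{document}
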